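# *Research Note*

Claude

*Autonomous unpublished manuscript*

# The Exact Cost of Hidden Literals in Abduction from DNFs

## Abstract

We study propositional abduction with a DNF knowledge base and a CNF query, assuming that the query and the negated knowledge base become Horn once their non-abducible literals are erased. We allow at most $k$ such literals per term and $\ell$ per clause, for fixed $k,\ell\ge1$. Let $\mu=\binom{k+\ell-2}{k-1}$ if $k\geq2$, and $\mu=2-1/\ell$ if $k=1$. We show that the full explanations of a problem of size $N$ are described by a disjunction of $O(N^\mu)$ Horn formulas, and we construct problems that need $\Omega(N^\mu)$. A best explanation can be found in time $O(N^{\mu+1})$. This exponent cannot be lowered for any pair $(k,\ell)$ unless satisfiability of general Boolean circuits can be decided exponentially faster than by exhaustive search. With no complexity assumption, deciding whether an explanation exists is equivalent, under quasi-linear reductions, to satisfiability with a given Horn backdoor of $\mu\log_2N$ variables.

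## 1. Introduction

An abduction problem asks for assumptions that are consistent with a knowledge base $\Sigma$ and that, together with it, entail a query $\alpha$. Assumptions may only be made about some of the variables, the *abducibles*. We call the other variables *hidden*.

Zanuttini (2003) solves such problems by projecting the hidden variables away. Since DNFs are easy to project, this yields several polynomial classes. In one of them $\Sigma$ is a reverse Horn DNF and $\alpha$ a negative CNF. In another, $\Sigma$ is a positive DNF and $\alpha$ a Horn CNF. In both, $\neg\Sigma$ and $\alpha$ are Horn on the abducibles, but the signs of the hidden literals are restricted too. As hidden literals disappear in the projection, one may hope that the latter restriction can be lifted cheaply.

We determine what lifting it costs. We keep the Horn condition on the abducibles, and allow $k$ hidden literals per term of $\Sigma$ and $\ell$ per clause of $\alpha$, with arbitrary signs. The total number of hidden variables is unrestricted, and so is the number of abducibles in a term or clause. For $k,\ell\ge1$ put

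$$
\mu=\mu(k,\ell)=\begin{cases}\dbinom{k+\ell-2}{k-1}&\text{if }k\ge2,\\[2mm] 2-1/\ell&\text{if }k=1.\end{cases}
$$

Every fixed pair $(k,\ell)$ gives a class that is solvable in time $O(N^{\mu+1})$. The first exponents are the following.

| $\mu+1$ | $\ell=1$ | $\ell=2$ | $\ell=3$ | $\ell=4$ |
|---|---|---|---|---|
| $k=1$ | 2 | 5/2 | 8/3 | 11/4 |
| $k=2$ | 2 | 3 | 4 | 5 |
| $k=3$ | 2 | 4 | 7 | 11 |
| $k=4$ | 2 | 5 | 11 | 21 |

Our main results are matching lower bounds. The algorithm splits the full explanations into $O(N^\mu)$ Horn cases, and we prove unconditionally that $\Omega(N^\mu)$ cases may be needed. We also prove that lowering any one exponent would give an algorithm for circuit satisfiability with running time $2^{(1-\delta)v}s^{O(1)}$, for some $\delta>0$, on circuits with $v$ inputs and size $s$.

Sections 2 and 3 fix the notation and the problem, and Section 4 reviews related results. Section 5 gives the algorithm, which rests on a covering lemma for cross-intersecting families. Section 6 proves the lower bounds, and Section 7 discusses what remains open.

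## 2. Preliminaries

Terms and clauses are viewed as sets of literals, and we assume that none contains a complementary pair. The empty term is true and the empty clause is false. A CNF is *Horn* if each clause has at most one positive literal, and *Horn-renamable* if complementing some variables makes it Horn. A DNF is *reverse Horn* if each term has at most one negative literal, so that its negation is a Horn CNF. An *affine* formula is a system of linear equations over $GF(2)$. The size $|\phi|$ of a CNF or DNF is its number of literal occurrences plus its number of clauses or terms.

Running times refer to a random-access machine with words of logarithmic length. Satisfiability takes linear time for Horn CNFs (Dowling & Gallier, 1984) and for 2CNFs (Aspvall et al., 1979), and a Horn renaming can be found in quadratic time by reduction to 2SAT (Lewis, 1978). Logarithms are binary, $[m]=\{1,\dots,m\}$, and $\tilde O$ hides polylogarithmic factors. Unless we say otherwise, $k$ and $\ell$ are fixed and constants may depend on them.

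**Definition 1 (kernel)** *Two finite families of sets $\mathcal P,\mathcal Q$ are* cross-intersecting *if $P\cap Q\ne\emptyset$ for all $P\in\mathcal P$ and $Q\in\mathcal Q$. A* kernel *for them is a set $K$ such that $P\cap Q\cap K\neq\emptyset$ for all such $P,Q$.*

Every superset of a kernel is a kernel.

We will twice encode circuits by clauses in the following standard way. Take a circuit with inputs $X$ and binary gates, and push its negations to the inputs, which at most doubles its size. Introduce a variable for each gate. The *gate clauses* are $g_1\wedge g_2\to g$ for each gate $g=g_1\wedge g_2$, and $g_1\to g$ and $g_2\to g$ for each gate $g=g_1\vee g_2$. Here $g_1,g_2$ are gate variables or literals over $X$. Each gate clause has at most one positive literal outside $X$. Once $X$ is assigned, the actual gate values satisfy these clauses, and every model makes true all gates whose actual value is 1.

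## 3. The Model of Abduction

We use the framework of Zanuttini (2003).

**Definition 2 (explanation)** *An* abduction problem *is a triple $\Pi=(\Sigma,\alpha,A)$, where $\Sigma$ and $\alpha$ are formulas and $A$ is a set of variables. An* explanation *is a set $E$ of literals over $A$ such that $\Sigma\wedge E$ is satisfiable and entails $\alpha$. It is* full *if it assigns every variable of $A$, and* best *if no proper subset of it is an explanation.*

Every explanation extends to a full one, by way of a model of $\Sigma\wedge E$. The original definition also asks that $\Sigma$ and $\alpha$ be satisfiable and that every variable occur in $\Sigma$. Our results hold with or without these conventions (see the remark after Lemma 4).

From now on $\Sigma$ is a DNF, $\alpha$ is a CNF, every abducible occurs in one of them, and $N=|\Sigma|+|\alpha|$. For a term or clause $x$, let $h(x)$ be its set of hidden literals, and let $a(x)$ be the term or clause formed by its other literals.

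**Definition 3 (skeleton, hidden width)** *The* skeleton *of $\Pi$ is the CNF consisting of the clauses $\neg a(t)$ for the terms $t$ of $\Sigma$, and $a(c)$ for the clauses $c$ of $\alpha$. The problem has* hidden width $(k,\ell)$ *if $|h(t)|\le k$ and $|h(c)|\le\ell$ for all $t$ and $c$. We write $\mathrm{ABD}(k,\ell)$ for the class of problems with hidden width $(k,\ell)$ and a Horn skeleton.*

To *decide* $\mathrm{ABD}(k,\ell)$ is to decide whether a given problem in the class has an explanation.

Given an assignment $F$ to $A$, call a term $t$ *active* if $F$ satisfies $a(t)$, and a clause $c$ *active* if $F$ falsifies $a(c)$. Let $\mathcal P_F$ and $\mathcal Q_F$ be the families of hidden parts of the active terms and of the active clauses, respectively.

**Lemma 1** *An assignment $F$ to $A$ is an explanation if and only if $\mathcal P_F$ has at least one member and $\mathcal P_F,\mathcal Q_F$ are cross-intersecting.*

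**Proof** The formula $\Sigma\wedge F$ is satisfiable exactly when some term is active. It fails to entail $\alpha$ exactly when $t\wedge\neg c\wedge F$ is satisfiable for some term $t$ and clause $c$. This means that $t$ and $c$ are active and that $h(t)\cap h(c)=\emptyset$. □

## 4. Previous Work

Deciding whether an explanation exists is $\Sigma_2^P$-complete in general (Eiter & Gottlob, 1995). For knowledge bases that are conjunctions of constraints, there are classifications (Creignou & Zanuttini, 2006; Nordh & Zanuttini, 2008), a parameterized analysis (Mahmood et al., 2021), and exponential-time bounds (Lagerkvist et al., 2025, 2026). Pfandler et al. (2013) exploit backdoors of a CNF knowledge base. Here backdoors play a different role: they measure the difficulty of a class.

The closest work is that of Zanuttini (2003, Propositions 3–5). He shows that abduction from DNFs is NP-complete even when the query is a variable. His polynomial DNF classes either have a single clause as query, or require all literals of $\Sigma$ or all literals of $\alpha$ to have the same sign. They put no bound on hidden width, so they are incomparable with ours. We know of no earlier upper or lower bound for $\mathrm{ABD}(k,\ell)$.

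On the combinatorial side, the inequality of Bollobás (1965) implies that a maximal cross-intersecting pair of families of $k$-sets and $\ell$-sets is determined by at most $\binom{k+\ell}{k}$ members (Frankl & Kupavskii, 2018, following Balogh et al., 2015). Combined with Lemma 1, that argument would already give a polynomial algorithm. It does not give the right exponent: for $k=\ell=3$ it selects 20 sets where 6 suffice. There are also many bounds on the number of *points* in set-pair systems and in unions of minimal transversals (Tuza, 1985; Damaschke & Molokov, 2009; Iarovikova et al., 2026). We need instead the exact number of *sets* required to cover a kernel.

Our covering lemma uses the permutation method of Katona (1974). It involves an extremal choice among sets that meet in a single point, and a similar choice appears in Iarovikova et al. (2026). Our example for $k\ge2$ adds a common new point to complementary sets. This device goes back to Erdős and Lovász (1975) and Tuza (1985), and Nagy and Patkós (2015) use it to count maximal intersecting families.

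Finally, the Exponential Time Hypothesis has recently been reported to be false (see Molter, 2026), and we make no use of it. Our bound on the time exponent assumes only that general circuits have no $2^{(1-\delta)v}s^{O(1)}$ satisfiability algorithm. The existence of such an algorithm is listed as open even for CNFs of unbounded width (MIT Hardness Group, 2026).

## 5. An Algorithm for Bounded Hidden Width

The algorithm guesses an active term and a kernel for $\mathcal P_F,\mathcal Q_F$. Its cost depends on how many terms and clauses must be named to specify them. Throughout, $M=\binom{k+\ell-2}{k-1}$, which is symmetric in $k$ and $\ell$.

### 5.1 Covering a Kernel

**Lemma 2** *Let $1\le k\le\ell$. Let $\mathcal P,\mathcal Q$ be nonempty cross-intersecting families whose members have size at most $k$ and at most $\ell$, respectively.*

*(a) Some kernel is a union of at most $M$ members of $\mathcal Q$.*

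*(b) If $2\le k<\ell$, some kernel is a union of at most $M$ members of $\mathcal P\cup\mathcal Q$, at least one of which is in $\mathcal P$.*

**Proof** (a) Shrink each member of $\mathcal Q$ to a minimal subset that still meets all members of $\mathcal P$. It suffices to prove both claims for the shrunken family. The union of all its members is a kernel. Choose $Q_1,\dots,Q_m$ with this same union and with $m$ as small as possible. We show that $m\le M$.

Each $Q_i$ has a point $x_i$ that lies in no other $Q_j$. Let $X=\{x_1,\dots,x_m\}$. Since $Q_i$ is minimal, some $P\in\mathcal P$ satisfies $P\cap Q_i=\{x_i\}$. Among these, choose $P_i$ so that $s_i=|P_i\cap X|$ is *as large as possible*. Put
$$P_i'=P_i\setminus X,\qquad Q_i'=Q_i\setminus X=Q_i\setminus\{x_i\}.$$
These two sets are disjoint, with $|P_i'|\le k-s_i$ and $|Q_i'|\le\ell-1$.

Order all points uniformly at random, and let $E_i$ be the event that all of $P_i'$ precedes all of $Q_i'$. Then
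$$
\Pr(E_i)=\binom{|P_i'|+|Q_i'|}{|P_i'|}^{-1}\ \ge\ \binom{k-s_i+\ell-1}{k-s_i}^{-1}\ \ge\ \frac{2^{s_i-1}}{M}\ \ge\ \frac{s_i}{M}. \tag{1}
$$
For the middle inequality, note that decreasing $u$ by one multiplies $\binom{u+\ell-1}{u}$ by $u/(u+\ell-1)$. This factor is at most $1/2$ when $1\le u\le k-1\le \ell-1$.

Now fix an order, and let $S$ be the set of indices $j$ for which $E_j$ holds. We claim that
$$\sum_{j\in S}\frac1{s_j}\le1. \tag{2}$$
Suppose that $S\neq\emptyset$. Choose $i\in S$ such that $P_i'$ ends earliest in the order, an empty set counting as earliest. For every $j\in S$ the set $P_i'$ precedes $Q_j'$, so the two are disjoint. But $P_i$ meets $Q_j$, and therefore $P_i\cap Q_j=\{x_j\}$. This has two consequences. First, $P_i$ contains $x_j$ for every $j\in S$, so $s_i\ge|S|$. Second, $P_i$ was a candidate for $P_j$, so $s_j\ge s_i$. Together they give (2).

Taking expectations in (2) and using (1), we get $m/M\le\sum_j\Pr(E_j)/s_j\le1$.

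(b) If $m<M$, add any member of $\mathcal P$ to $Q_1,\dots,Q_m$. So assume that $m=M$. Then equality holds throughout (1) for every $i$, and in (2) for every order. Since $k<\ell$, the factors $u/(u+\ell-1)$ are strictly less than $1/2$, so every $s_i$ equals 1. Since $k,\ell\ge2$, equality in (1) also forces $|P_i'|=k-1$ and $|Q_i'|=\ell-1$. Equality in (2) now says that every order satisfies exactly one event $E_i$. We deduce an exchange property:

> For every $i$, $p\in P_i'$ and $q\in Q_i'$, there is an index $j$ with $q\in P_j'$ and $p\in Q_j'$.

Indeed, take an order that begins with $P_i'\setminus\{p\}$, followed by $p$ and then $q$. It satisfies $E_i$, and hence no other event. After $p$ and $q$ are swapped, $E_i$ fails, so some other $E_j$ becomes true. Only the relative position of $p$ and $q$ has changed, so $q\in P_j'$ and $p\in Q_j'$.

Let $q\in Q_1'$. Since $P_1'\neq\emptyset$, the property gives $j$ with $q\in P_j'$. Since $|Q_j'|>|P_1'|$, we can choose $q'\in Q_j'\setminus P_1'$. Applying the property to $j,q,q'$ gives $j'$ with $q'\in P_{j'}'$ and $q\in Q_{j'}'$. The choice of $q'$ ensures that $j'\ne1$.

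Thus $Q_1'\subseteq Q_2\cup\dots\cup Q_M$. As $x_1\in P_1$, the set $P_1\cup Q_2\cup\dots\cup Q_M$ contains $Q_1\cup\dots\cup Q_M$, and so it is a kernel. □

### 5.2 Computing an Explanation

An *anchor* is a pair $(t,K)$ consisting of a term of $\Sigma$ and a set of hidden literals. It *fits* a full explanation $F$ if $t$ is active and $K$ is a kernel for $\mathcal P_F,\mathcal Q_F$.

**Lemma 3** *For a problem of hidden width $(k,\ell)$, one can compute in time $\tilde O(N^\mu)$ a list of $O(N^\mu)$ anchors, each with $|K|=O(1)$, such that every full explanation is fitted by one of them. Moreover, if $\Sigma$ has a term, one can build in time $\tilde O(N)$ a circuit with at most $\mu\log N+O(1)$ inputs whose outputs range over the anchors in the list.*

**Proof** Suppose first that $k\ge2$. List all anchors
$$\bigl(t,\ h(t)\cup h(x_2)\cup\dots\cup h(x_M)\bigr),$$
where $t$ is a term and $x_2,\dots,x_M$ are terms or clauses, repetitions being allowed. Let $F$ be a full explanation. If no clause is active, every set is a kernel and any active term will do. Otherwise a fitting anchor is given by Lemma 2(b) if $k<\ell$, and by Lemma 2(a) with the two families exchanged if $k\ge\ell$. The circuit reads $M$ indices of $\lceil\log N\rceil$ bits, treats invalid indices as that of a fixed term, and performs $M$ lookups in a table of $O(N\log N)$ bits.

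Now suppose that $k=1$. Let $\lambda_1,\lambda_2,\dots$ be the hidden literals occurring in $\Sigma$, let $f_i$ be the number of terms containing $\lambda_i$, and number the literals so that $f_1\ge f_2\ge\cdots$. Then $\sum_i f_i\le N$ and $f_i\le N/i$. Let $\mathcal Y$ be the family of nonempty sets of these literals that are contained in $h(c)$ for some clause $c$. Thus $|\mathcal Y|\le2^\ell N$. For $Y\in\mathcal Y$, let $i(Y)$ be the largest index of a literal in $Y$. The list consists of

- the anchors $(t,\emptyset)$ for all terms $t$, and
- the anchors $(t,Y)$ with $Y\in\mathcal Y$ and $h(t)=\{\lambda_{i(Y)}\}$.

If a full explanation $F$ has no active clause, an anchor of the first kind fits it. If it has an active clause $c$, every member of $\mathcal P_F$ is a singleton contained in $h(c)$. The union $Y$ of these singletons belongs to $\mathcal Y$ and is a kernel, and some active term contains $\lambda_{i(Y)}$. So an anchor of the second kind fits $F$.

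To count the anchors of the second kind, put $R=N^{1/\ell}$. At most $i^{\ell-1}$ sets have $i(Y)=i$. Hence
$$\sum_{Y\in\mathcal Y}f_{i(Y)}\le\sum_{i\le R}i^{\ell-1}f_i+|\mathcal Y|\frac NR\le NR^{\ell-1}+\frac{2^\ell N^2}{R}=O(N^{2-1/\ell}).$$

Sort the terms by hidden part. The list then consists of $O(N)$ runs, one for each value of $K$, and the terms in a run are consecutive. The endpoints of all runs are computed in time $\tilde O(N)$. Given a position in the list, the circuit compares it with these endpoints, outputs the set $K$ of its run, and obtains the index of $t$ by adding the offset of that run. Invalid positions yield the first anchor. □

**Proposition 1** *The full explanations of a problem of hidden width $(k,\ell)$ are exactly the assignments to $A$ that satisfy a certain disjunction of $O(N^\mu)$ CNFs. Each of these CNFs consists of unit clauses and clauses of the skeleton. If the skeleton is Horn, Horn-renamable or a 2CNF, then in time $O(N^{\mu+1})$ one can find a best explanation or establish that there is none.*

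**Proof** For each anchor $(t,K)$ in the list, and each of the $O(1)$ families $\mathcal T$ of subsets of $K$, define
$$
\psi_{t,K,\mathcal T}\;=\;a(t)\ \wedge\bigwedge_{s:\ h(s)\cap K\notin\mathcal T}\neg a(s)\ \wedge\bigwedge_{c:\ \exists T\in\mathcal T,\ T\cap h(c)=\emptyset}a(c), \tag{3}
$$
where $s$ ranges over the terms of $\Sigma$ and $c$ over the clauses of $\alpha$.

Suppose that $F$ satisfies (3). Then $t$ is active, every active term $s$ has $h(s)\cap K\in\mathcal T$, and the hidden part of every active clause meets every member of $\mathcal T$. By Lemma 1, $F$ is an explanation. Conversely, let $(t,K)$ fit a full explanation $F$, and take $\mathcal T=\{P\cap K: P\in\mathcal P_F\}$. No active term or clause is indexed by the two large conjunctions in (3), so $F$ satisfies (3).

Each formula (3) is built in time $O(N)$. Under the stated conditions it is also solved in time $O(N)$, once a renaming of the skeleton has been computed if necessary.

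It remains to minimize a full explanation $F$, which we do greedily as in Selman and Levesque (1990). A subset $E\subseteq F$ is an explanation exactly when it contains a literal of the clause $\neg a(t)\vee a(c)$ for every pair $t,c$ with no common literal. These clauses have total size $O(N^2)$. For each of them, keep a counter of its literals that lie in $E$. Starting from $E=F$, examine each literal once, and delete it unless a counter would drop to zero. This takes time $O(N^2)$, which is within the bound since $\mu\ge1$. □

## 6. Lower Bounds

All our lower bounds come from one construction, in which hidden literals impose "exactly one" constraints on an arbitrary Horn formula.

### 6.1 An Extremal Example

Put $(r,\rho)=(M,1)$ if $k\ge2$, and $(r,\rho)=(2\ell-1,\ell)$ if $k=1$. In both cases $r/\rho=\mu$. A *block* is a sequence of $m$ literals of the same sign.

**Lemma 4** *For every $m\ge2$ there are $r$ blocks, on $rm$ distinct variables, with the following property. Let $H$ be a Horn CNF, and let $V$ be the set of variables of $H$ and of the blocks. In time $O(m^\rho+|H|)$ one can build a problem in $\mathrm{ABD}(k,\ell)$, with $V\subseteq A$, such that the restrictions to $V$ of its full explanations are exactly the models of $H$ that make exactly one literal true in each block.*

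*If $k\ge2$, then $\Sigma$ is a reverse Horn DNF, $\alpha$ is a positive CNF, and the time is $O((k+\ell)Mm+|H|)$ with an absolute constant.*

**Proof** *Case $k\ge2$.* The hidden variables are $z_1,\dots,z_m$ and those in $U=\{u_1,\dots,u_{k+\ell-2}\}$. There is one block $(\neg d_{S,y})_{y\in[m]}$ for each of the $M$ sets $S\subseteq U$ of size $k-1$. Let $H'$ be $H$ together with the clauses $\bigvee_y\neg d_{S,y}$, one for each $S$. Put $A=V$ and
$$
\Sigma=\bigvee_{C\in H'}\neg C\ \vee\ \bigvee_{S,y}\Bigl(\neg d_{S,y}\wedge z_y\wedge\bigwedge_{u\in S}u\Bigr),
$$
$$
\alpha=(u_1\vee\dots\vee u_\ell)\ \wedge\ \bigwedge_{S,y}\Bigl(d_{S,y}\vee z_y\vee\bigvee_{u\in U\setminus S}u\Bigr).
$$
The skeleton is Horn, the hidden width is $(k,\ell)$, and the formulas have the stated form and size. We apply Lemma 1.

The first clause of $\alpha$ is always active, and the terms $\neg C$ have no hidden literal. So none of these terms is active under a full explanation, which therefore satisfies $H'$.

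Now let $F$ be any model of $H'$. Each block has a true literal, so some term is active. The active terms, and the active clauses other than the first, are those indexed by the pairs $(S,y)$ with $d_{S,y}$ false. The first clause meets every set $S$, because $\ell+(k-1)>|U|$. The term indexed by $(S,y)$ and the clause indexed by $(S',y')$ have disjoint hidden parts exactly when $S=S'$ and $y\ne y'$. So $F$ is an explanation exactly when no block has two true literals.

*Case $k=1$.* There are $\ell$ negative blocks $(\neg d_{i,y})_{y\in[m]}$ and $\ell-1$ positive blocks $(e_{j,y})_{y\in[m]}$. The hidden variables are $z_{i,y}$ for $i\in[\ell]$ and $y\in[m]$. The abducibles are the variables in $V$ and new variables $g_{\mathbf y}$ for $\mathbf y\in[m]^\ell$. Let $H'$ be $H$ together with the clauses
$$
\bigvee_y\neg d_{i,y}\quad(i\in[\ell]),\qquad \bigvee_{\mathbf y}\neg g_{\mathbf y},\qquad \neg e_{j,y}\vee\neg e_{j,y'}\quad(j\in[\ell-1],\ y<y').
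$$
Put
$$
\Sigma=\bigvee_{i\in[\ell],\ y\in[m],\ \mathbf w\in[m]^{\ell-1}}\bigl(\neg d_{i,y}\wedge e_{1,w_1}\wedge\dots\wedge e_{\ell-1,w_{\ell-1}}\wedge z_{i,y}\bigr),
$$
$$
\alpha=H'\wedge\bigwedge_{\mathbf y\in[m]^\ell}\bigl(g_{\mathbf y}\vee z_{1,y_1}\vee\dots\vee z_{\ell,y_\ell}\bigr).
$$
This problem is in $\mathrm{ABD}(1,\ell)$ and has size $O(m^\ell+|H|)$.

Let $F$ be a full explanation. Some term is active and the clauses of $H'$ have no hidden literal, so $F$ satisfies $H'$. Each positive block has at least one true literal because a term is active, and at most one because of $H'$. Some $g_{\mathbf y}$ is false, so the clause indexed by $\mathbf y$ is active. Whenever $d_{i,y}$ is false, a term with hidden part $\{z_{i,y}\}$ is active, and Lemma 1 forces $y=y_i$. Together with $H'$, this shows that each negative block also has exactly one true literal.

Conversely, take a model of $H$ with exactly one true literal per block, and let $y_i$ be the position of that literal in the $i$th negative block. Set $g_{\mathbf y}$ to false and all other $g$-variables to true. Then some term is active, the only active clause is the one indexed by $\mathbf y$, and this clause contains the hidden literal of every active term. By Lemma 1 we have an explanation. □

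**Remark** For $k\ge2$ the construction obeys the conventions mentioned after Definition 2. For $k=1$, fix a term $t_0$ and add the redundant term $t_0\wedge x$ for each abducible $x$ missing from $\Sigma$. The query is satisfiable exactly when the Horn formula $H'$ is. A reduction can test this in linear time and output a fixed negative instance if the test fails.

We now show that the number of cases in Proposition 1 is optimal. This remains true if each case may use auxiliary variables and may choose its own language among the usual tractable ones.

**Proposition 2** *For all fixed $k,\ell\ge1$ there are arbitrarily large problems in $\mathrm{ABD}(k,\ell)$ with the following property. If the set of full explanations is the union of the projections onto $A$ of the model sets of $\psi_1,\dots,\psi_L$, where each $\psi_i$ is a Horn-renamable CNF, a 2CNF or an affine formula, then $L=\Omega(N^\mu)$.*

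**Proof** Apply Lemma 4 with $H$ empty. Then $N=\Theta(m^\rho)$, and the full explanations have $m^r$ different restrictions to the blocks.

Fix a formula $\psi_i$ and a block. In any model of $\psi_i$, the truth values of the literals of the block form a unit vector. We claim that at most two different unit vectors occur. Suppose that three do.

- The models of a 2CNF are closed under coordinatewise majority. This produces the zero vector.
- The models of an affine formula are closed under sums of three. This produces a vector of weight 3.
- The models of a Horn-renamable CNF are closed under a binary operation that is $\wedge$ on some coordinates and $\vee$ on the others. Two of the three vectors have their 1 in coordinates of the same kind. Combining them produces a vector of weight 0 or 2.

Each case is a contradiction. So each $\psi_i$ accounts for at most $2^r$ restrictions, and $L\ge(m/2)^r=\Omega(N^{r/\rho})$. □

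### 6.2 Running Time

To obtain bounds for arbitrary algorithms, we identify $\mathrm{ABD}(k,\ell)$ with a satisfiability problem. A set $X$ of variables is a *Horn backdoor* of a CNF if every clause has at most one positive literal outside $X$ (Nishimura et al., 2004).

**Definition 4 (backdoor satisfiability)** *An instance of $\mathrm{BSAT}(\mu)$ consists of an integer $n\geq 2$ in unary, a CNF $\phi$ with $|\phi|\le n$, and a Horn backdoor $X$ of $\phi$ with $|X|\le\mu\log n$. The question is whether $\phi$ is satisfiable.*

Trying every assignment to $X$ solves this problem in time $O(n^{\mu+1})$.

**Proposition 3** *For all fixed $k,\ell\ge1$, deciding $\mathrm{ABD}(k,\ell)$ and deciding $\mathrm{BSAT}(\mu(k,\ell))$ are many-one reducible to each other in quasi-linear time.*

**Proof** *From satisfiability to abduction.* Given $(n,\phi,X)$, let $b=\lceil(\log n)/\rho\rceil$ and $m=2^b$. Then $m^\rho=O(n)$ and $rb\ge|X|$. Take the blocks of Lemma 4 on new variables, and identify $[m]$ with $\{0,1\}^b$. Give each variable of $X$ its own pair consisting of a block and a bit position. Choosing one literal in each block then defines an assignment to $X$, and every assignment arises in this way.

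For each literal $\lambda$ over $X$, introduce a variable $w_\lambda$. Let $Y_\lambda\subseteq[m]$ be the set of positions in the corresponding block whose choice makes $\lambda$ true. The formula $H$ has the following clauses:

1. $e_y\to w_\lambda$ for all $y\in Y_\lambda$, if the block of $\lambda$ is a positive block $(e_y)_y$;
2. $\bigl(\bigwedge_{y\notin Y_\lambda}d_y\bigr)\to w_\lambda$, if it is a negative block $(\neg d_y)_y$;
3. the clauses of $\phi$, with each literal $\lambda$ over $X$ replaced by $\neg w_{\neg\lambda}$.

Since $X$ is a backdoor, $H$ is Horn. Its size is $O(n+mb)=O(n\log n)$.

Suppose that exactly one literal is true in each block, and let $\tau$ be the resulting assignment to $X$. Clauses 1 and 2 then say precisely that $w_\lambda$ is true whenever $\tau$ satisfies $\lambda$. So in a model of $H$, the literal $\neg w_{\neg\lambda}$ can be true only if $\tau$ satisfies $\lambda$. Such a model therefore yields a model of $\phi$.

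Conversely, given a model of $\phi$, choose block literals that encode its restriction to $X$, and give each $w_\lambda$ the value of $\lambda$. This satisfies $H$. Lemma 4 completes the reduction.

*From abduction to satisfiability.* We may assume that $\Sigma$ has a term. Let $X$ consist of the inputs of the circuit of Lemma 3 and of $O(1)$ further bits that specify $\mathcal T$. An assignment to $X$ selects one of the formulas (3), and all of them can be selected.

The clauses of these formulas come from one list of Horn clauses of total size $O(N)$. For each term $s$ the list contains the clause $\neg a(s)$ and the unit clauses of $a(s)$, and for each clause $c$ it contains $a(c)$. Whether a given entry $C$ is used in (3) depends only on the bits of $\mathcal T$ and on $O(1)$ equality tests. These compare the index of $t$, or a literal of $K$, with a constant of $O(\log N)$ bits. We can thus build in time $\tilde O(N)$ a circuit with inputs $X$ that has, for each entry $C$, a gate $g_C$ telling whether $C$ is used.

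Let $\phi$ consist of the gate clauses of this circuit and the clauses $\neg g_C\vee C$. Then $X$ is a Horn backdoor of $\phi$. By the property of gate clauses stated in Section 2, an assignment to $X$ extends to a model of $\phi$ exactly when the selected formula (3) is satisfiable. By the proof of Proposition 1, $\phi$ is satisfiable exactly when an explanation exists. Finally, $|X|\le\mu\log N+O(1)$, so we can choose $n=\tilde O(N)$ with $n\ge|\phi|$ and $\mu\log n\ge|X|$. □

For instance, deciding $\mathrm{ABD}(3,3)$ and deciding $\mathrm{ABD}(2,6)$ are equivalent up to polylogarithmic factors. The lower bound on the exponent follows by the familiar trade between the number of inputs of a circuit and its size.

**Proposition 4** *Suppose that $\mathrm{ABD}(k,\ell)$ can be decided in time $O(N^{\mu+1-\varepsilon})$ for some fixed $k,\ell\ge1$ and $0<\varepsilon\le1$. Then satisfiability of Boolean circuits with $v$ inputs and size $s\ge v$ can be decided in time $2^{(1-\delta)v}s^{O(1)}$, where $\delta=\varepsilon/(\mu+1)$. For $k\ge2$, it suffices that the algorithm handle the problems in which $\Sigma$ is a reverse Horn DNF and $\alpha$ is a positive CNF.*

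**Proof** Let $p=\lceil v/(\mu+1)\rceil$. Make one copy of the circuit for each assignment to its first $p$ inputs, and let $D$ be the disjunction of the copies. The circuit $D$ is satisfiable exactly when the original one is. It has size $O(2^ps)$, and its set $X$ of inputs has size $v-p\le\mu p$.

Let $\phi$ consist of the gate clauses of $\neg D$ and the unit clause stating that the output of $\neg D$ is false. Then $\phi$ is satisfiable exactly when $D$ is, and $X$ is a Horn backdoor of $\phi$. With $n=\max(|\phi|,2^p)=O(2^ps)$ we have an instance of $\mathrm{BSAT}(\mu)$. By Proposition 3 it is decided in time
$$\tilde O(n^{\mu+1-\varepsilon})\le 2^{p(\mu+1-\varepsilon)}s^{O(1)}\le2^{(1-\delta)v}s^{O(1)}.$$
The last assertion follows from the form of the problems built in Lemma 4. □

Such an algorithm would also prove that $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$. Indeed, Williams (2013) derives this separation from any algorithm that decides satisfiability of all polynomial-size circuits in time $2^v/v^{\omega(1)}$.

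The same construction shows what happens when the hidden width is allowed to grow.

**Proposition 5** *Consider problems with a Horn skeleton in which $\Sigma$ is a reverse Horn DNF and $\alpha$ is a positive CNF. Deciding whether an explanation exists is NP-complete for $k=2$ and unbounded $\ell$, and also for $k=\ell=O(\log N)$. For $k=2$ it is W[P]-hard with parameter $\ell$.*

**Proof** Membership in NP follows from Lemma 1. For $k\ge2$ and any $b\geq1$, the first reduction of Proposition 3 handles a backdoor of up to $Mb$ variables. By Lemma 4 it runs in time polynomial in $|\phi|$, $k+\ell$, $M$ and $2^b$, uniformly in $k$ and $\ell$.

Given an arbitrary CNF with $v\ge2$ variables, take all its variables as the backdoor and let $b=1$. We need $M\ge v$. The choice $k=2$, $\ell=v$ gives $M=v$. The choice $k=\ell=\lceil\log v\rceil+1$ gives $v\le2^{k-1}\le M\le4^{k-1}\le4v^2$, and $k=O(\log N)$ because $N\ge M$.

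Deciding whether a circuit of size $s$ has a satisfying assignment with exactly $\ell$ ones is W[P]-complete with parameter $\ell$ (Abrahamson et al., 1995). As in that work, name the positions of the ones by $\ell$ strings of $b=\lceil\log s\rceil$ bits. Compose the circuit with a decoder that also checks that the positions are valid and distinct. The result is a circuit of polynomial size with $\ell b$ inputs. Encode it as in Proposition 4, and apply the reduction with $k=2$, for which $M=\ell$. □

## 7. Discussion and Perspectives

For problems with a Horn skeleton and fixed hidden width $(k,\ell)$, where $k,\ell\geq1$, we have shown the following:

- in the worst case, $\Theta(N^\mu)$ Horn formulas are needed to describe the full explanations as a disjunction (Propositions 1 and 2);
- deciding whether an explanation exists is equivalent to satisfiability with a given Horn backdoor of size $\mu\log N$ (Proposition 3);
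- the optimal time exponent is $\mu+1$, unless exhaustive search for circuits can be improved exponentially (Propositions 1 and 4).

These results show how much the sign conditions of Zanuttini (2003) achieve. With a reverse Horn DNF and a negative query, his algorithm runs in polynomial time of fixed degree, whatever the hidden width. With a positive query and a skeleton that is still Horn, five hidden literals per term and per clause already give the exponent $\binom84+1=71$, under the assumption on circuits.

The time lower bounds use the ability of Horn formulas to evaluate circuits. Proposition 1 also applies to 2CNF skeletons, where this argument is unavailable, and we do not know the optimal exponent in that case. We have also made no attempt to reduce the constants, which grow very quickly with $k$ and $\ell$. Finally, Proposition 1 describes all full explanations, but many of them may be minimized to the same best explanation. The cost of enumerating the best explanations in $\mathrm{ABD}(k,\ell)$ remains to be determined.
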